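# How Many States Must Policy Optimization Reflect On? Tight Bounds at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

TRPO and PPO score a candidate policy through one state-action pair at a time, while Reflective Policy Optimization (RPO) and related methods couple $k$ pairs of a trajectory. This paper determines what such coupling is worth. We call a learner *order $k$* if it acts arbitrarily but keeps only $k$ states and a short bit string from each episode. For a single update, the remainder of the $k$-pair surrogate is an information barrier, with the exact leading constant. Choosing among $M$ nearby policies takes $O(\log M)$ episodes above the barrier and $\Omega(M)$ episodes below it, even with an exact critic. Hence order $k+1$ is exponentially more sample efficient than order $k$, for every $k$. For a whole training run, we determine up to logarithmic factors how many episodes are needed to reach an $\epsilon$-stationary policy no worse than the initial one, as a function of $k$. It is $(\gamma^k/\epsilon)^3$ for small $k$, and it stops decreasing at an explicit order proportional to $\log(1/\epsilon)$. The $\epsilon^{-3}$ rate of variance-reduced policy gradient is thus optimal at every fixed order, and is beaten by coupling more pairs.

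## 1. Introduction

On-policy methods such as TRPO (Schulman et al., 2015) and PPO (Schulman et al., 2017) maximize a surrogate that goes back to Kakade & Langford (2002). Each term of it involves one state, one likelihood ratio and one value estimate. The rest of the trajectory enters only through that estimate.

Gan et al. (2024) asked whether this use of the value function is the fastest route to a good policy. They proposed RPO, whose objective multiplies the ratios of $k$ pairs. Related objectives were studied by Tang et al. (2020), Yoon et al. (2026) and Deshmukh et al. (2026). These works bound the error of a particular surrogate and choose $k$ by experiment. Their guarantees do not exclude that a better one-pair algorithm matches every $k$-pair algorithm.

To see why coupling might be necessary, consider a lock that opens when two decisions are jointly right. Each decision alone is uncorrelated with the reward. An agent that kept both states can replay an old episode under every candidate policy. An agent that kept one state cannot, and it may have to try the candidates one by one.

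This suggests measuring an algorithm by the number of states it keeps from an episode, since recomputing a ratio for a new policy requires the state. We prove two results in this model.

The first concerns one update. The remainder that Gan et al. derived for their generalized surrogate cannot be avoided by any learner of the same order, unless the number of episodes is proportional to the number of candidates. This answers their question: value functions alone are not enough, and neither is any fixed number of pairs.

The second concerns the whole run. We give matching upper and lower bounds on the episodes needed to reach a stationary policy, for every $k$ at once. The best previous rate for general smooth policy classes is $\epsilon^{-3}$ (Shen et al., 2019; Paczolay et al., 2026). We show that it is optimal at every fixed order and can be beaten with $k\asymp\log(1/\epsilon)$. We also locate the order beyond which further pairs are useless.

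## 2. Preliminaries

### 2.1 Markov Decision Process

We consider MDPs with an arbitrary state space, $A\ge2$ actions, a discount $\gamma\in(0,1)$ and possibly random rewards $R_t\in[-1,1]$. The transition kernel $P$, the rewards and the initial distribution $\rho_0$ are unknown. Write
$$H=\frac1{1-\gamma},\qquad \eta(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t,\qquad \|\pi-\hat\pi\|_1=\sup_s\sum_a|\pi(a|s)-\hat\pi(a|s)|.$$
The value functions of $\pi$ are $V^\pi$ and $Q^\pi$.

### 2.2 Learners of Order $k$

**Definition 2.1.** A learner of *order $k$ with $b\ge1$ bits* runs an arbitrary, possibly history-dependent, policy in each episode. It then keeps a *record* consisting of at most $k$ visited states and $b$ bits. The choice of states and the bits may be any randomized function of the whole trajectory and of earlier records. Everything else about the episode is discarded. Computation is unrestricted. For $k=\infty$ the whole trajectory is kept.

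Actions and rounded rewards can be stored in the bits. REINFORCE and its variance-reduced variants reduce each trajectory to a few gradient vectors. With $d$ parameters and finite precision, they have order $0$ with $\tilde O(d)$ bits. When one tuple is drawn per episode, the TRPO and PPO objectives have order $1$ and the default RPO objective has order $2$. An implementation that stores entire trajectories has unbounded order, whichever objective it uses.

## 3. The Limit of the Generalized Surrogate Function

Fix a current policy $\hat\pi$ and a radius $\delta\in(0,1]$. For a policy $\pi$, define the operators
$$\mathcal R=(I-\gamma P^{\hat\pi})^{-1},\qquad(\mathcal DQ)(s)=\sum_a(\pi-\hat\pi)(a|s)\,Q(s,a).$$
The generalized surrogate of Gan et al. (2024), which is also the Taylor surrogate of Tang et al. (2020), is
$$\mathcal L_k(\pi)=\sum_{i=0}^{k-1}\mathbb E_{\rho_0}\big[(\gamma\mathcal R\mathcal DP)^i\,\mathcal R\mathcal DQ^{\hat\pi}\big].$$
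Its $i$-th term involves $i+1$ state-action pairs. Put
$$\overline E_k=\frac{\gamma^k\delta^{k+1}}{(1-\gamma)^{k+2}},\qquad \underline E_k=\overline E_k\Big(1+\frac{\gamma\delta}{1-\gamma}\Big)^{-(k+1)}.$$

**Lemma 3.1** (Gan et al., 2024). *If $\|\pi-\hat\pi\|_1\le\delta$, then $|\eta(\pi)-\eta(\hat\pi)-\mathcal L_k(\pi)|\le\overline E_k$.*

A short proof is included in Appendix A.2.

In the *update problem*, the learner is given $\hat\pi$ and $M$ candidates within distance $\delta$ of it, and must select one. Its loss is the best candidate's return minus the selected candidate's return.

**Theorem 3.2.** *Let $k\ge0$, $A\ge3$ and $M\ge4$.*

*(a) For every $\epsilon\in(0,1)$, an order-$k$ learner with $k\lceil\log_2A\rceil+1$ bits has loss at most $2\overline E_k+\epsilon$ with probability at least $2/3$, using $C(k,\gamma,A)\,\epsilon^{-2}\ln M$ episodes.*

*(b) Let $\nu\in(0,1)$ be rational. An order-$k$ learner with $b$ bits that has loss below $2\nu\underline E_k$ with probability at least $2/3$ on every update problem needs at least*
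$$\frac{(1-\nu)^3M}{13\,(b+k\ln(3k+8))}$$
*episodes. This remains true if the bits may depend on the exact value functions, at the visited states, of any stationary policies that the learner names.*

Appendix A.2 contains the proof.

As $\delta\to0$, the ratio $\underline E_k/\overline E_k$ tends to $1$. So $\mathcal L_k$ is asymptotically optimal, constant included, among all order-$k$ algorithms with short records and $o(M)$ episodes. For $k=1$, the quadratic error term of TRPO cannot be removed by a better critic or by better exploration.

**Corollary 3.3.** *Let $A\ge3$ and $\gamma\delta/(1-\gamma)\le1/(2k+2)$. There is a loss level, independent of $M$, that order $k+1$ attains with $O(\log M)$ episodes and for which order $k$ needs $\Omega(M/b)$ episodes.*

Indeed, with $x=\gamma\delta/(1-\gamma)$ we have $\overline E_{k+1}/\underline E_k=x(1+x)^{k+1}\le\sqrt e/2<1$. It suffices to take $\nu$ close to $1$ and $\epsilon$ small.

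## 4. Policy Optimization of Order $k$

We now count the episodes of a whole run. The learner is given a class $\{\pi_\theta:\theta\in\mathbb R^d\}$ of positive, twice continuously differentiable policies satisfying
$$\|\nabla\log\pi_\theta(a|s)\|\le1,\qquad\|\nabla^2\log\pi_\theta(a|s)\|\le1.\tag{1}$$
Other constant bounds reduce to (1) by rescaling $\theta$. Write $\eta(\theta)=\eta(\pi_\theta)$. The *training problem* is to output, with probability at least $2/3$, a parameter $\hat\theta$ such that
$$\|\nabla\eta(\hat\theta)\|\le\epsilon\quad\text{and}\quad\eta(\hat\theta)\ge\eta(0).\tag{2}$$
The second condition is the usual policy improvement requirement. It excludes answers such as a local minimum below the starting value.

Let $\ell=\ln(1/\epsilon)$ and define
$$\kappa=\min\Big\{\frac12,\ \frac{\ln(1/\gamma)}{\ln A}\Big\},\qquad p=2+\frac{(1-2\kappa)^2}{(1-\kappa)(1+2\kappa)}\in[2,3),$$
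$$\Lambda=\frac{\max\{\gamma^k,\epsilon^{p\kappa}\}}{\epsilon},\qquad N_k(\epsilon)=\epsilon^{-2}\max\{\Lambda^{1-2\kappa},\ \gamma^{2k}\Lambda\}.$$
Direct calculation gives $p\kappa\le1$, with equality only for $\kappa=1/2$, and $p=2+(1-p\kappa)(1-2\kappa)$. Hence $1\le\Lambda\le1/\epsilon$. If $\gamma^k\le\epsilon^{p\kappa}$, then $\gamma^{2k}\le\Lambda^{-2\kappa}$ and $N_k=\epsilon^{-p}$. For finite $k$ it follows that
$$N_k(\epsilon)=\max\Big\{\Big(\frac{\gamma^k}{\epsilon}\Big)^{3},\ \ \frac1{\epsilon^2}\Big(\frac{\gamma^k}{\epsilon}\Big)^{1-2\kappa},\ \ \epsilon^{-p}\Big\}.\tag{3}$$

**Theorem 4.1.** *Fix $\gamma$ and $A$. The following hold for all sufficiently small $\epsilon$ and all $k\in\{0,1,\dots,\infty\}$, with constants depending only on $\gamma$ and $A$.*

*(a) An order-$k$ learner with $O(d\ln(2d)+\ell)$ bits solves every training problem with $O(d\,\ell^5N_k(\epsilon))$ episodes.*

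*(b) For every $b$, there are a policy class with $d=O(\ell)$ and a family of finite MDPs on which every order-$k$ learner with $b$ bits needs $\Omega\big(N_k(\epsilon)/(b\,\ell^{12})\big)$ episodes.*

The two parts are proved in Appendices A.3 and A.4.

The hard class has logarithmic dimension. Therefore, for records with $\mathrm{poly}(d,\ell)$ bits, no bound of the form $\mathrm{poly}(d)\,\epsilon^{-c}$ improves on the exponent of $N_k$.

Formula (3) says how large $k$ should be. Let $\kappa<1/2$ and $k=\lfloor x\log_A(1/\epsilon)\rfloor$. There are three regimes.

| Order | Exponent of $1/\epsilon$ | One more pair multiplies $N_k$ by |
|---|---|---|
| $0\le x\le1/(1+\kappa)$ | $3-3\kappa x$ | $\gamma^3$ |
| $1/(1+\kappa)\le x\le p$ | $3-2\kappa-\kappa(1-2\kappa)x$ | $\gamma^{1-2\kappa}$ |
| $x\ge p$ | $p$ | $1$ |

With two actions and $\gamma=0.9$, the exponent falls from $3$ to $2.60$ in the first regime and to $2.44$ in the second. For $\gamma=0.99$ it ends at $2.93$. No fixed $k$ changes the exponent.

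### 4.1 The Algorithm

Let $\eta_t(\theta)=\mathbb E_{\pi_\theta}R_t$. An early reward can be evaluated for all policies at once by a short product of ratios. A late reward cannot, but it is heavily discounted, so its gradient is cheap to track. The algorithm treats the two separately.

**Algorithm 1.**

1. *Collect.* Run the uniform policy and keep the first $m\le k$ pairs of each episode. For $t<m$, let $\hat\eta_t(\theta)$ be the sample mean of $\tilde R_t\prod_{i\le t}A\pi_\theta(a_i|s_i)$. Here $\tilde R_t\in\{\pm1\}$ is an unbiased rounding of $R_t$.
2. *Jump.* Maximize $\sum_{t<m}\gamma^t\hat\eta_t(\theta)-\frac\epsilon8\|\theta\|$. Move to the maximizer only if the improvement is certified.
3. *Ascend.* Run normalized gradient ascent. Estimate the gradient of the first $j\le m$ rewards from the stored records. Track the gradient of the later rewards with fresh episodes.

With high probability, every update increases the return. The jump leaves a path of length $O(\Lambda)$, and each unit of length costs about $\gamma^{2j}/\epsilon^2$ episodes.

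The jump is a nonconvex maximization. Omitting it gives a polynomial-time method. The same proof, with $\Lambda=1/\epsilon$, bounds its episodes by $\tilde O(d\max\{\epsilon^{2\kappa-3},\gamma^{2k}\epsilon^{-3}\})$.

**Discussion of variance reduction.** The tracker in Step 3 is the recursive estimator of Fang et al. (2018), with the Hessian correction of Shen et al. (2019). Step 1 uses per-decision importance sampling (Precup et al., 2000) uniformly over a class, as in Kearns et al. (1999). Dividing the effort among levels follows the idea of Giles (2008). Montenegro et al. (2026) obtain $\tilde O(d\epsilon^{-2})$ by reusing trajectories, under a uniform bound on the variance of trajectory weights. We assume no such bound.

**Discussion of lower bounds.** The $\epsilon^{-3}$ lower bounds of Arjevani et al. (2023) and Paczolay et al. (2026) hold in oracle models. The latter authors point out that theirs does not cover interaction with an MDP. Theorem 4.1(b) does, for problem (2).

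Sun et al. (2019) separate model-based from model-free learning, and arXiv:2612.49488 separates local return-only feedback from full trajectories. Neither gives a hierarchy in $k$. Our proofs borrow the hide-and-seek argument of Shamir (2014) and the hidden path of Aldous (1983). They also use random state labels, as is common in rich-observation lower bounds (Krishnamurthy et al., 2025).

## 5. Conclusive Remarks

The number of states kept from a trajectory is a statistical resource. Within one update, each additional state can reduce the sample size exponentially, and the generalized surrogate uses its states optimally to leading order. Over a whole run, the benefit is given by (3) and ends at a logarithmic order.

These are worst-case results on large state spaces. The two thresholds in Theorem 3.2 are close only when $(k+1)\gamma\delta/(1-\gamma)$ is small. Theorem 4.1(b) uses the improvement condition in (2), and we do not optimize constants as $\gamma\to1$. Whether a polynomial-time learner attains $N_k$ for every $k$ remains open.

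## A. Proof

### A.1 Useful Lemmas

Two actions are labeled $+1$ and $-1$. We write $\mathrm{sgn}(a)$ for the label, and set $\mathrm{sgn}(a)=0$ for all other actions. We use the elementary inequalities
$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le\sup\tfrac{dP}{dQ}\cdot\chi^2(Q\|P).\tag{4}$$

**Parity contexts.** Let $\mathcal U$ be a finite set of *keys*, and let $\mu\in(-1,1)^{\mathcal U}$. Draw $\xi\in\{\pm1\}^{\mathcal U}$ with independent coordinates of means $\mu(u)$. Draw $x_0,\dots,x_{k-1}\in\{\pm1\}^{\mathcal U}$ independently and uniformly, and put $x_k=\xi x_0\cdots x_{k-1}$ coordinatewise.

Write $X=(x_0,\dots,x_k)$, and let $x_{-t}$ be $X$ without $x_t$. For every $t$, the tuple $x_{-t}$ is uniform and independent of $\xi$.

**Lemma A.1.** *Let a fixed randomized rule map $X$ to a message $\mathsf m$ with at most $e^{\bar b}$ values, each of which names an index $t(\mathsf m)$. Let $P$ be the law of $O=(\mathsf m,x_{-t(\mathsf m)})$. Let $P^u$ be its law when $\mu(u)$ alone is changed to $\mu'(u)$. Then*
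$$\chi^2(P^u\|P)=\Big(\frac{\mu'(u)-\mu(u)}{1-\mu(u)^2}\Big)^2I(u),\qquad\text{where }\sum_uI(u)\le2\bar b.$$

*Proof.* The likelihood ratio on $X$ is $1+\frac{\mu'(u)-\mu(u)}{1-\mu(u)^2}(\xi(u)-\mu(u))$. So the identity holds with $I(u)=\mathbb E\big(\mathbb E[\xi(u)|O]-\mu(u)\big)^2$.

Let $q_{\mathsf m}(y)$ be the probability of the message $\mathsf m$ given $x_{-t(\mathsf m)}=y$. Given $O=(\mathsf m,y)$, the posterior of $\xi$ has density at most $1/q_{\mathsf m}(y)$ with respect to its product prior. Its KL divergence from the prior is therefore at most $\ln(1/q_{\mathsf m}(y))$. This divergence is at least the sum of the coordinate divergences. As in Impagliazzo et al. (2014), Pinsker's inequality now gives
$$\sum_uI(u)\le2\sum_{\mathsf m}\mathbb E_y\Big[q_{\mathsf m}(y)\ln\frac1{q_{\mathsf m}(y)}\Big].$$
By concavity, the right side is at most twice the entropy of $\mathsf m$. ∎

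To place $X$ in an MDP without showing all of it in one state, we use *tags*. Suppose $\mu$ is rational. Fix a list $X(1),\dots,X(W)$ in which each value has exactly its probability as its frequency. Here $W$ can be arbitrarily large. The MDP is built from a uniformly random permutation $\mathsf p$ of $[W]$. Each episode draws a uniform tag $\omega\in[W]$ and uses the contexts $X(\mathsf p(\omega))$.

**Lemma A.2.** *Over $n$ episodes, the tags and contexts are within total variation $n^2/W$ of an i.i.d. sequence in which tags are independent of contexts.*

*Proof.* The indices $\mathsf p(\omega_t)$ are i.i.d. uniform. When they are distinct, the tags form a uniform distinct tuple independent of them. Apply the birthday bound once to the indices and once to the tags. ∎

We always take $W$ so large that the total error is at most $1/100$, and we analyze the i.i.d. process.

In our parity MDPs, a state is either $(\omega,t,x_t,\sigma)$ with $0\le t\le k$ and $\sigma\in\{-1,0,1\}$, or one of at most four states without tag or context. Transitions and rewards are determined by $X$.

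A record shows at most $k$ of the $k+1$ contexts. Let $\mathsf m$ consist of its $b$ bits and, for each of its $k$ slots, one of at most $3k+8$ descriptions of the state apart from tag and context. Let $t(\mathsf m)$ be the first index not shown. The record is then a function of the *enlarged record* $(\omega,O)$. Conditioning on $\omega$, Lemma A.1 applies to enlarged records with
$$\bar b=b+k\ln(3k+8).$$

**Lemma A.3.** *Let $P,Q$ be the laws of a learner's $n$ records in two environments. Let $\chi_t$ be the $\chi^2$-divergence of record $t$ under $P$ from that under $Q$, given the past. Let $T-1$ be a stopping time. Let $E\subseteq\{T\le n+1\}$ be determined by the first $T-1$ records, and suppose $\sum_{t<T}\chi_t\le5$ on $E$. Then $P(E)^2\le e^5Q(E)$.*

*Proof.* If $Y_t$ is the likelihood ratio of the first $t$ records, then $Y_t^2/\prod_{s\le t}(1+\chi_s)$ is a $Q$-martingale with mean one. Thus $\mathbb E_Q[Y_{T-1}^2\mathbf 1_E]\le e^5$. Apply Cauchy–Schwarz to $P(E)=\mathbb E_Q[Y_{T-1}\mathbf 1_E]$. ∎

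### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** The Bellman equations give
$$V^\pi-V^{\hat\pi}=\mathcal R\mathcal DQ^\pi,\qquad Q^\pi=Q^{\hat\pi}+\gamma P(V^\pi-V^{\hat\pi}).$$
Substituting $k$ times leaves the remainder $(\gamma\mathcal R\mathcal DP)^k\mathcal R\mathcal DQ^\pi$. Its sup norm is at most $(\gamma H\delta)^kH\delta H=\overline E_k$. ∎

**Proof of Theorem 3.2(a).** Call a number of steps geometric if it equals $g\ge0$ with probability $(1-\gamma)\gamma^g$. To estimate the $i$-th term of $\mathcal L_k$, repeat the following $i+1$ times: follow $\hat\pi$ for a geometric number of steps, then take a uniform action. Call the resulting pairs $(s_l,a_l)$, $0\le l\le i$.

Continue with $\hat\pi$, and take the reward a geometric number of steps after the last pair, where zero steps means its own reward. Round it without bias to a sign $\tilde R$. The $i$-th term is the mean of
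$$\gamma^iH^{i+2}\,\tilde R\prod_{l=0}^iA\,(\pi-\hat\pi)(a_l|s_l).$$
This variable is bounded by $H(HA)^k$ and can be computed for every $\pi$ from one record. Hoeffding's inequality and a union bound estimate $\mathcal L_k$ within $\epsilon/2$ on all candidates with the stated number of episodes. Select the empirical maximizer and apply Lemma 3.1. ∎

**Proof of Theorem 3.2(b).** Take $\mathcal U=[M]$. An episode starts at $(\omega,0,x_0,+1)$. An action of sign $0$ leaves the state unchanged. Any other action advances $t$ and multiplies $\sigma$ by its sign. Starting with the $(k+1)$-st such action, the agent receives the final $\sigma$ at every step. Earlier rewards are zero.

Fix one action of sign $0$, and let all the following policies take it with probability $1-\delta$. Otherwise $\hat\pi$ plays a uniform sign, and candidate $\pi_u$ plays $x_t(u)$. Then $\|\pi_u-\hat\pi\|_1=\delta$. Summing over the waiting times gives
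$$\eta(\pi_u)=\frac1{1-\gamma}\cdot\frac{\delta}{1-\gamma+\gamma\delta}\Big(\frac{\gamma\delta}{1-\gamma+\gamma\delta}\Big)^k\mu(u)=\underline E_k\,\mu(u).$$

In environment $0$, every mean is $-\nu$. In environment $u$, the mean $\mu(u)$ is changed to $+\nu$, so a loss below $2\nu\underline E_k$ requires selecting $\pi_u$.

The coefficient in Lemma A.1 is $2\nu/(1-\nu^2)\le1/(1-\nu)$. The density of environment $0$ with respect to environment $u$ is at most $2/(1-\nu)$. By (4) and the chain rule, the laws of $n$ enlarged records satisfy
$$\sum_u\mathrm{KL}(P_0\|P_u)\le\frac{4n\bar b}{(1-\nu)^3}.$$
By Pinsker's inequality and Lemma A.2, the success probability averaged over $u$ and $\mathsf p$ is at most
$$\frac1M+\sqrt{\frac{2n\bar b}{(1-\nu)^3M}}+\frac1{100}.$$
This is below $2/3$ when $n\le(1-\nu)^3M/(13\bar b)$.

Finally, the value of a stationary policy at a visited state is a function of that policy, the state, $\omega$ and $X$. The function is the same in all environments. Bits depending on such values are therefore still covered by Lemma A.1. ∎

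### A.3 Proof of Theorem 4.1(a)

Write $N=N_k(\epsilon)$ and put
$$m=\min\{k,\lfloor\log_AN\rfloor\},\qquad j=\min\{k,\lfloor\log_A\Lambda\rfloor\}\le m.$$
We have $\gamma\le A^{-\kappa}$ and $\epsilon^{-p}\le N\le\epsilon^{-3}$. By (1),
$$\|\nabla\eta_t\|\le t+1,\qquad\|\nabla^2\eta_t\|\le2(t+1)^2,\qquad\|\nabla^2\eta\|\le4H^3.$$
Choose $T=O(\ell)$ with $T\ge m$ and $\sum_{t\ge T}(t+1)\gamma^t\le\epsilon/16$.

Let $F(\theta)=\eta(\theta)-\frac\epsilon8\|\theta\|$. The set $\{F\ge F(0)\}$ lies in the ball $\mathcal B$ of radius $16H/\epsilon$ around $0$.

**The stored batch.** Fix a small constant $c>0$ and set $e_t=c\,\ell^{-2}\sqrt{A^{t+1}/N}$. We claim that with $O(d\ell^5N)$ uniform episodes, with probability at least $9/10$, all $t<m$ and $\theta\in\mathcal B$ satisfy
$$|\hat\eta_t-\eta_t|\le e_t,\qquad\|\nabla\hat\eta_t-\nabla\eta_t\|\le(t+1)e_t.\tag{5}$$

The weight $\prod_{i\le t}A\pi_\theta(a_i|s_i)$ has mean one and is at most $A^{t+1}\le N$. Its second moment is thus at most $A^{t+1}$. Its derivative in a unit direction is at most $t+1$ times the weight in absolute value.

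Take an $\epsilon^5$-net of $\mathcal B$ and a $1/2$-net of the unit sphere. Their product has log-size $O(d\ell)$, so Bernstein's inequality and a union bound give (5) on the net with half the stated errors. The weights and their gradients are $2m^2N$-Lipschitz, which extends the bound to $\mathcal B$.

Since $\gamma^tA^{t/2}\le(A^t)^{1/2-\kappa}$, inequality (5) has two consequences on $\mathcal B$. First,
$$\Big|\eta-\sum_{t<m}\gamma^t\hat\eta_t\Big|\le O(N^{-\kappa}+\gamma^m)\le\Delta,\qquad\Delta:=C\epsilon\Lambda,\tag{6}$$
for a known constant $C$. Second, for small enough $c$,
$$\Big\|\sum_{t<j}\gamma^t(\nabla\hat\eta_t-\nabla\eta_t)\Big\|\le c\,j^2\ell^{-2}\sqrt{A\Lambda^{1-2\kappa}/N}\le\frac\epsilon{16}.\tag{7}$$

**The jump.** Let $\hat F$ be the objective of Step 2. Move to its maximizer over $\mathcal B$ if the maximum exceeds $\hat F(0)+2\Delta$, and otherwise stay at $0$. By (6), the resulting point $\theta_1$ satisfies
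$$F(\theta_1)\ge\max\{F(0),\ \sup F-4\Delta\}.$$
In particular, $\eta(\theta_1)\ge\eta(0)$.

**The ascent.** Suppose that at each iterate we have a vector $g$ with $\|g-\nabla\eta\|\le\epsilon/4$. If $\|g\|\le3\epsilon/4$, stop. Otherwise move a distance $h=\epsilon/(8H^3)$ along $g$.

Each move increases $\eta$ by at least $h\epsilon/2-2H^3h^2=h\epsilon/4$. It therefore increases $F$ by at least $h\epsilon/8$. So the iterates stay in $\mathcal B$, the total path length is at most $32\Delta/\epsilon=O(\Lambda)$, and the last iterate satisfies (2). We abort if this length is exceeded.

**The tracker.** By (7) and the choice of $T$, it remains to estimate the gradient of $\bar\eta=\sum_{j\le t<T}\gamma^t\eta_t$ within $\epsilon/8$.

For an episode of $\pi_\theta$, put $G=\sum_{j\le t<T}\gamma^tR_t$ and $S=\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t)$. For a unit vector $v$, the vectors
$$GS\qquad\text{and}\qquad G\big(S\langle S,v\rangle+(\nabla S)v\big)$$
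are unbiased for $\nabla\bar\eta$ and $(\nabla^2\bar\eta)v$. Their norms are at most $\sigma/2$, where $\sigma=4T^2H\gamma^j$. Round their coordinates without bias to a grid of mesh $\sigma/(2\sqrt d)$. The rounded vectors have norm at most $\sigma$ and need $O(d\ln(2d))$ bits.

Let $B=\lceil64\sigma\sqrt{2\ell}/\epsilon\rceil$. We keep an estimate of $\nabla\bar\eta$ at an *anchor*, initially $\theta_1$.

- At the start, and after every $B$ anchor moves, reset the estimate to the mean of $B^2$ fresh gradient samples.
- While the iterate is farther than $1/B$ from the anchor, move the anchor by $1/B$ toward it. Draw $B$ Hessian samples in that direction, at independent uniform points of the segment. Add $1/B$ times their mean to the estimate.

Between resets, the error at the anchor is a martingale with at most $2B^2$ increments, each of norm at most $2\sigma/B^2$. Pinelis (1994, Theorem 3.5) shows that a Hilbert-space martingale with increments bounded by $c_i$ ever exceeds norm $r$ with probability at most $2\exp(-r^2/(2\sum c_i^2))$. So the error stays below $\epsilon/16$ except with probability $2\epsilon^2$. Using the anchor in place of the iterate adds at most $\sigma/B\le\epsilon/16$.

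Each anchor move reduces its distance to the iterate by $1/B$, so the anchor travels no farther than the iterate. There are thus $O(\Lambda)$ resets, and the tracker fails with probability $O(\epsilon)$. It uses
$$O(\Lambda B^2)=O\big(\Lambda+\ell^5\Lambda\gamma^{2j}/\epsilon^2\big)=O(\ell^5N)$$
episodes, because $\gamma^{2j}=O(\max\{\gamma^{2k},\Lambda^{-2\kappa}\})$. ∎

### A.4 Proof of Theorem 4.1(b)

The idea is to hide a sequence $z_1,\dots,z_J$ of bit strings. Holding the current string earns a large bonus, which we call a *wall*. It also unlocks a faint *hint* to the next string. A solution of (2) must reveal $z_J$, and we show that the learner has to pay for every hint.

#### Step 0: A Two-Point Bound

Consider a one-step MDP with $\pm1$ rewards of mean $8A\epsilon\varsigma\,\mathrm{sgn}(a)$, where $\varsigma=\pm1$ is unknown. Let $\pi_\theta(a)=(1+\frac14\mathrm{sgn}(a)\tanh\theta)/A$, which satisfies (1). Then $\eta=4\varsigma\epsilon\tanh\theta$, and (2) forces $\varsigma\hat\theta>0$. Each episode has KL divergence $O(\epsilon^2)$ between the two signs, so $\Omega(\epsilon^{-2})$ episodes are needed.

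We may therefore assume $N_k>\ell^4\epsilon^{-2}$ and $b\le1/\epsilon$. In particular, $\Lambda>\ell^4$.

#### Step 1: The Landscape

Fix a smooth nondecreasing function $\mathsf s$ with $\mathsf s'\le2$. Let it equal $0$ on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and lie strictly between elsewhere. Put $\varphi_a(y)=1-\mathsf s(\|y\|/a-1)$. This equals $1$ for $\|y\|\le a$ and $0$ for $\|y\|\ge2a$.

Let $D=\lceil13\log_2(1/\epsilon)\rceil$, let $J\ge1$, and put $U=41DJ$. Take $z_0=0$ and $z_1,\dots,z_J\in\{0,1\}^D$. Write $\vartheta=(\tau,y^0,y^1)\in\mathbb R^{1+2D}$ and $y_i=y^{i\bmod2}$.

For $1\le i\le J$, define
$$W_i(\tau)=\mathsf s(\tau-3i+1),\qquad v_i(\tau)=\mathsf s(\tau-3i+2)-\mathsf s(\tau-3i).$$
Put $W_0=1$, $W_{J+1}=0$ and $w_i=W_i-W_{i+1}$. The $w_i$ are nonnegative and sum to one. They vary only on the intervals $(3i-1,3i)$. The function $v_i$ equals one on that interval and vanishes outside $(3i-2,3i+1)$. Set
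$$f_0=9D\int_0^\tau\mathsf s(t+2)\big(1-\mathsf s(t-3J)\big)dt-\sum_{c=0}^1\Big[\tfrac12\|y^c\|^2\varphi_{2\sqrt D}(y^c)+U\big(1-\varphi_{\sqrt D}(y^c)\big)\Big],$$
$$f=f_0+U\sum_{i=0}^Jw_i(\tau)\,\varphi_{1/16}(y_i-z_i)+\sum_{i=1}^Jv_i(\tau)\,\varphi_{1/8}(y_{i-1}-z_{i-1})\,\varphi_{2\sqrt D}(y_i)\,\langle z_i,y_i\rangle.$$
The two sums in $f$ are the walls and the hints.

**Lemma A.4.** *If $f(\vartheta)\ge f(0)$ and $\|\nabla f(\vartheta)\|\le1/16$, then $\|y_J-z_J\|<1/8$.*

*Proof.* We have $f(0)=U$. The hint sum is at most $4D$ in absolute value, and its $\tau$-derivative is at most $8D$ in absolute value. The integral term and the hints together are at most $9D(3J+1)+4D<U$.

Hence $f\ge U$ forces the wall sum to be positive and $\|y^0\|,\|y^1\|<2\sqrt D$. It also forces $\tau\ge0$, since for $\tau<0$ the integral is negative and the hints vanish.

Suppose $\tau\le3J$. Outside the intervals $(3i-1,3i)$, we have $\partial_\tau f\ge9D-8D\ge1$. Inside such an interval, write $\psi_i=\varphi_{1/16}(y_i-z_i)$. Then
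$$\partial_\tau f=9D+UW_i'(\tau)(\psi_i-\psi_{i-1}).$$
This is at least $1$ unless $\psi_i<\psi_{i-1}$. In that case $\psi_{i-1}>0$, so $\varphi_{1/8}(y_{i-1}-z_{i-1})=1$. Also $\psi_i<1$, so $\|y_i-z_i\|>1/16$. Now
$$\nabla_{y_i}f=(z_i-y_i)+Uw_i\nabla\varphi_{1/16}(y_i-z_i)+U\nabla\varphi_{\sqrt D}(y_i).$$
The second term is a nonnegative multiple of $z_i-y_i$. The third is a nonnegative multiple of $-y_i$ and vanishes unless $\|y_i\|>\sqrt D\ge\|z_i\|$. Both thus have nonnegative inner product with $z_i-y_i$, and $\|\nabla f\|>1/16$.

Therefore $\tau>3J$. There $w_J=1$, and positivity of the wall sum gives the claim. ∎

#### Step 2: Two Kinds of Module

A *module* has a depth $j=O(\ell)$, a rational strength $\nu\in(0,1/2]$ and a planted set $Z\subseteq\mathcal U$. The agent takes $j$ *key actions* $a_0,\dots,a_{j-1}$ and one *output action* $a_j$. It receives a single reward at time $j$ and is then absorbed.

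A *parity module* has $j=k+1$ and parity contexts with $\mu=\nu\mathbf 1_Z$. At time $t\le k$ the state is $(\omega,t,x_t,\sigma)$, where $\sigma$ is the product of the signs played so far. At time $j$ the state is $\sigma$ alone, and the reward is $\sigma\,\mathrm{sgn}(a_j)$. Its *leak* is $\lambda=0$.

A *tree module* has $K=A^j\ge|Z|$. The initial state holds independent uniform action strings $x(u)=(x_0(u),\dots,x_{j-1}(u))$, one per key. Later states also hold the past actions. With $\mathbf a=(a_0,\dots,a_{j-1})$, the reward is $\pm1$ with mean
$$\tfrac12\,\mathrm{sgn}(a_j)\Big[(1-\nu/K)^{|Z|}-\prod_{u\in Z}\big(1-\nu\mathbf 1[\mathbf a=x(u)]\big)\Big].$$
When we delete a key for comparison, the first term in the bracket is left unchanged. The leak is $\lambda=\nu^2/K$. The enlarged record is the whole trajectory up to the reward.

Fix the learner's policy and recording rule for one episode, and let $P_Z$ be the law of the enlarged record. Put $\zeta=1-1/(2j)$.

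**Lemma A.5.** *There is $\Gamma=\Theta(b\ell^2)$ such that both kinds of module satisfy the following.*

*(i) Let the key actions have probabilities $\frac1A+\zeta(\mathbf 1[a=x_t(u)]-\frac1A)$, and let the output action have probabilities $(1+c\,\mathrm{sgn}(a))/A$. Then the expected discounted reward is $g\,c\,\mathbf 1[u\in Z]$. Here $g\ge\nu\gamma^j/(8A)$ depends on $Z$ only through $|Z|$. If $c=0$, the expected reward is zero for any key actions.*

*(ii) For any $Z'$ and $s\in(0,1]$, at most $\Gamma/s^2$ keys $u\notin Z'$ have $\chi^2(P_{Z'\cup\{u\}}\|P_{Z'})>\lambda+s$.*

*(iii) $\sum_{u\in Z}\chi^2(P_Z\|P_{Z\setminus\{u\}})\le\Gamma\nu^2$.*

*Proof.* In (i), the output sign has mean $2c/A$ independently of the past, and $\zeta^j\ge1/2$.

*Parity modules.* The product of the key signs has mean $\zeta^j\mu(u)$, which gives (i). Since $k=O(\ell)$, we have $\bar b=O(b\ell^2)$. By Lemma A.1, the divergences in (ii) sum to at most $2\nu^2\bar b$. For (iii), apply Lemma A.1 with base $P_Z$ and coefficient $-\nu/(1-\nu^2)$. Then reverse the divergences by (4), using the density bound $1+\nu$. The sum is at most $6\nu^2\bar b$.

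*Tree modules.* In (i), $\mathbf a$ is independent of $x(u')$ for all $u'\ne u$. It equals $x(u)$ with probability $q_*=(\zeta+(1-\zeta)/A)^j$. The bracket therefore has mean
$$\mathbf 1[u\in Z]\;\nu\,(1-\nu/K)^{|Z|-1}(q_*-1/K).$$
Here $(1-\nu/K)^{|Z|-1}\ge1/2$ and $q_*-1/K\ge1/4$, which proves (i).

For an arbitrary policy, let $q(u)=\Pr[\mathbf a=x(u)]$. This does not depend on the planted set. Adding the key $u$ changes the mean reward by at most $\frac\nu2\mathbf 1[\mathbf a=x(u)]$, and all means lie in $[-1/2,1/2]$. So the divergence is at most $\nu^2q(u)$.

Equip functions of $(x,\mathbf a)$ with the inner product $\mathbb E_x\sum_{\mathbf a}$. The functions $\mathbf 1[\mathbf a=x(u)]-1/K$ are orthogonal and have norm at most one. The policy's conditional law of $\mathbf a$ also has norm at most one. Bessel's inequality gives $\sum_u(q(u)-1/K)^2\le1$, which proves (ii).

Finally, let $n(\mathbf a)=\#\{u\in Z:x(u)=\mathbf a\}$. By Jensen's inequality,
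$$\sum_{u\in Z}q(u)\le\mathbb E\max_{\mathbf a}n(\mathbf a)\le\log_2\sum_{\mathbf a}\mathbb E\,2^{n(\mathbf a)}\le\log_2(eK)=O(\ell).$$
This proves (iii). ∎

#### Step 3: The Hard Family

We choose the modules as follows.

- *Wall modules* have strength $1/2$. If $\gamma^k\ge\epsilon^{p\kappa}$, they are parity modules of depth $j_w=k+1$. Otherwise they are trees of depth $j_w=\lceil\log_A\epsilon^{-p}\rceil$, and $N_k=\epsilon^{-p}$.
- *Hint modules* are parity modules of depth $j_h=k+1$ if $\gamma^{2k}\ge\Lambda^{-2\kappa}$. Otherwise they are trees of depth $j_h=\lceil\log_A\Lambda\rceil$.

Since $N_k>\epsilon^{-2}$, trees occur only when $\kappa<1/2$, that is, when $\gamma=A^{-\kappa}$. In all cases the depths are $O(\ell)$, and
$$\gamma^{j_w}\asymp\epsilon\Lambda,\qquad\gamma^{2j_h}\asymp\epsilon^2N_k/\Lambda.$$

Let $J=\lfloor c_0\gamma^{j_w}/(\epsilon\ell^3)\rfloor$ for a small constant $c_0$. Let the hint strength $\nu$ be the smallest power of two that is at least $\epsilon\ell^3\gamma^{-j_h}$. Then
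$$J\asymp\Lambda/\ell^3,\qquad\nu^2\asymp\ell^6\Lambda/N_k=O(\ell^6\epsilon).\tag{8}$$
For small $\epsilon$ we have $1\le J\le\Lambda-1$ and $\nu\le1/2$. Every tree has $K\ge J+1$.

Take $\mathcal U=\{0,\dots,J\}\times\{0,1\}^D\times\{0,1\}$. The initial state selects one of $2D+3$ components uniformly, and all states before absorption carry its label. For $c\in\{0,1\}$ and $1\le l\le D$, the components are:

- a wall module $(c,0)$ with $Z=\{(i,z_i,1):0\le i\le J,\ i\equiv c\bmod2\}$;
- a hint module $(c,l)$ with $Z=\{(i,z_i,z_{i+1,l}):0\le i<J,\ i\equiv c\bmod2\}$;
- a single one-step component with reward $\mathrm{sgn}(a)$.

We call the key with first entry $i$ the *stage-$i$ key*.

Now we define the policy class. In module $(c,l)$, consider the keys $u=(i,z,1)$ with $i\equiv c$, and with $i<J$ if $l\ge1$. Define
$$c_u(\vartheta)=\begin{cases}U\,w_i(\tau)\,\varphi_{1/16}(y_i-z),&l=0,\\ v_{i+1}(\tau)\,\varphi_{1/8}(y_i-z)\,\varphi_{2\sqrt D}(y_{i+1})\,y_{i+1,l},&l\ge1,\end{cases}$$
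$$\alpha_u(\vartheta)=\mathsf s(2\tau-6i+3)\;\mathsf s(6i+9-2\tau)\;\varphi_{1/4}(y_i-z).$$
The first factor of $\alpha_u$ is omitted when $i=0$, and the second when $i=J$. For all other keys, $c_u=\alpha_u=0$.

Within a module, the sets $\{\alpha_u>0\}$ are disjoint, and $\alpha_u=1$ wherever $c_u\ne0$. The sum of $c_u$ over all modules and their planted keys is exactly $f-f_0$.

Put $\theta=C_1\ell\,\vartheta$ and $\epsilon'=16C_1\ell\epsilon$, for a constant $C_1$. The policy chooses key actions and output actions with the respective probabilities
$$\frac1A+\zeta\sum_u\alpha_u(\vartheta)\Big(\mathbf 1[a=x_t(u)]-\frac1A\Big),\qquad\frac1A\Big(1+\mathrm{sgn}(a)\,\frac{\epsilon'(2D+3)}{g}\sum_uc_u(\vartheta)\Big).$$
In the one-step component it uses the second formula, with $g=2/A$ and $f_0$ in place of $\sum_uc_u$. After absorption it is uniform. This class does not depend on $z_1,\dots,z_J$.

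We check (1). Key actions have probability at least $1/(2jA)$. The $\alpha_u$ have bounded first and second derivatives, and these vanish where $\alpha_u=0$. So the first two $\vartheta$-derivatives of the log-probabilities are $O(\ell)$ and $O(\ell^2)$.

The $C^2$-norms of $f_0$ and of the wall coefficients are $O(DJ)$, and those of the hint coefficients are $O(\sqrt D)$. By the choice of $J$ and $\nu$, the multiplier of $\mathrm{sgn}(a)$ has $C^2$-norm at most $1/2$, provided $c_0$ is small in terms of $C_1$ and $\epsilon$ is small. A large enough $C_1$ therefore gives (1).

Lemma A.5(i) gives $\eta(\theta)=\epsilon'f(\vartheta)$, so $\nabla\eta(\theta)=16\epsilon\nabla f(\vartheta)$. By Lemma A.4, every solution of (2) has $\|y_J-z_J\|<1/8$.

#### Step 4: Every Hint Must Be Paid For

Draw $z_1,\dots,z_J$ independently and uniformly, and fix the learner's random seed. Give the learner the component label and the enlarged records. Suppose it uses $n\ge1$ episodes, where
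$$n\le\min\Big\{N_k,\ \frac{J}{D\Gamma\nu^2}\Big\}.\tag{9}$$
By (8), the right side is $\Omega(N_k/(b\ell^{12}))$.

The wall leak is at most $1/(4n)$, because a wall tree has $K\ge N_k$. The hint leak is at most $\nu^2/J\le1/(2Dn)$, taking $\Gamma\ge2$. So one wall leak and $D$ hint leaks sum to at most $1/n$.

For episode $t$, let $\mathsf W_i(t)$ be the divergence $\chi^2(P_Z\|P_{Z\setminus\{u\}})$ for the stage-$i$ key $u$ in its wall module. Let $\mathsf H_i(t)$ be the sum of the corresponding divergences over its $D$ hint modules, with $\mathsf H_J=0$.

Episode $t$ *touches* stage $i$ if $\mathsf W_i(t)+\mathsf H_i(t)>2/n$. Let $T_i$ be the first such episode. If there is none, put $T_i=\infty$, except that $T_J=n+1$ when the output satisfies $\|y_J-z_J\|<1/8$. Given the strings $z$, each $T_i-1$ is a stopping time. For $1\le i\le J$, define
$$E_i=\Big\{T_i\le n+1\ \text{ and }\ \sum_{t<T_i}\mathsf H_{i-1}(t)\le3\Big\}.$$
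This is the event that stage $i$ is reached without paying for its hint.

Let $P$ be the true law of the records. Let $Q_i$ be their law after deleting the stage-$i$ keys from all modules and the stage-$(i-1)$ keys from the hint modules. Each module loses at most one key, so the divergence of record $t$ is at most $\mathsf W_i(t)+\mathsf H_i(t)+\mathsf H_{i-1}(t)$. On $E_i$, these sum to at most $5$ over $t<T_i$. Lemma A.3 gives
$$P(E_i)^2\le e^5\,Q_i(T_i\le n+1).\tag{10}$$

The law $Q_i$ does not depend on $z_i$. Fix the other strings and a sequence of records. If an episode touches stage $i$, then in one of the $D+1$ modules concerned, the divergence exceeds the leak by more than $1/(n(D+1))$.

In those modules the remaining planted keys do not depend on $z_i$, because they belong to other stages of the same parity. Distinct values of $z_i$ give distinct stage-$i$ keys. By Lemma A.5(ii), at most $\Gamma n^2(D+1)^3$ values of $z_i$ make a given episode touch stage $i$. The output accounts for at most one more value.

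Averaging (10) over the strings and summing over $i$ gives
$$\Pr\Big[\bigcup_iE_i\Big]\le J\sqrt{e^5\big(\Gamma n^3(D+1)^3+1\big)\,2^{-D}}\le\frac1{10}.$$
The last step uses $J\le\epsilon^{-1}$, $n\le\epsilon^{-3}$, $\Gamma=O(\ell^2/\epsilon)$ and $2^{-D}\le\epsilon^{13}$.

Suppose that the learner succeeds and that no $E_i$ occurs. Then $T_J\le n+1$, so $\sum_{t\le n}\mathsf H_{J-1}(t)>3$. Some episode thus has $\mathsf H_{J-1}(t)>2/n$, which means $T_{J-1}\le n$. Repeating this argument gives $\sum_{t\le n}\mathsf H_i(t)>3$ for every $0\le i<J$. By Lemma A.5(iii) and (9),
$$3J<\sum_{t\le n}\sum_{i<J}\mathsf H_i(t)\le2D\,\Gamma\nu^2n\le2J,$$
which is a contradiction.

The average success probability is therefore at most $1/10$, plus $1/100$ from Lemma A.2. Hence on some finite MDP in the family the learner succeeds with probability less than $2/3$. ∎
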